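# A One-Circle Theorem for Polynomial Systems and the Number of Steps in Bernstein Subdivision

Claude

*Autonomous unpublished manuscript*

## Abstract

Subdivision solvers discard a box when Bernstein coefficients show that it contains no root. Near a tangency they can retain very many empty boxes. We show that this effect disappears when the equations may be multiplied by polynomials whose degree is of the order of the Bézout number. Consider $s$ real equations of degree at most $d$ in $n$ variables, and a box whose circumscribed closed polydisc contains no complex solution. We prove that some polynomial combination of the equations, of degree at most $Kd^{\min(s,n)}$, has only positive Bernstein coefficients on the box. Here $K$ is bounded in terms of $n$ alone, and nothing is assumed about the coefficients, the multiplicities, or the dimension of the solution set. Degrees below $d^{\min(s,n)}$ do not suffice in general. When there are finitely many complex solutions, bisection of the unit cube to tolerance $\varepsilon$ with this test solves at most $1+4^nd^n\lceil\log_2(1/\varepsilon)\rceil$ linear programs.

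The main ingredient extends a univariate theorem of Curtiss. An irreducible subvariety of $(\mathbf C^*)^n$ of dimension $k$ and degree $\delta$ which avoids the polysector $|\arg z_j|<\theta$, where $\theta\le\pi/2$, lies in the zero set of a nonzero polynomial with nonnegative coefficients and degree $\mathcal O_n(\delta\theta^{-k-1})$. The exponent $k+1$ cannot be lowered in a bound linear in $\delta$.

**Keywords:** polynomial systems, Bernstein basis, subdivision, linear programming, Descartes' rule of signs, effective Nullstellensatz.

## 1 Introduction

Intersection and distance problems in geometric design lead to polynomial systems whose real solutions are wanted only inside a box. Sherbrooke and Patrikalakis [22] gave two subdivision methods for this task, the Projected-Polyhedron (PP) and Linear Programming (LP) algorithms. They analyzed the cost of one step and the convergence near a simple root, but left open how many steps are needed. They also observed that a box which survives to the final tolerance need not contain a root. Both difficulties become serious at tangencies: their tangential example took 23000 seconds with PP and 1810 seconds with LP, against less than two seconds for each of their other planar examples.

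In one variable, both questions are answered by the *one-circle theorem*. If the closed disc with diameter $[a,b]$ contains no complex root, then all Bernstein coefficients on $[a,b]$ have the same strict sign. Every surviving interval can therefore be charged to a nearby complex root. The number of survivors at each level is bounded in terms of the degree, however ill-conditioned the polynomial is.

In this paper we prove such a theorem for systems, with the same circles. The linear program is allowed to multiply the equations by polynomials, and we determine the worst-case degree required up to a factor depending only on the number of variables. It is the Bézout number. This yields bounds on the number of subdivision steps which do not involve the coefficients. They hold for multiple roots, overlapping surfaces, and any number of equations. The price is that the linear programs are much larger than those of [22].

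Section 2 reviews earlier work, and section 3 fixes notation. Section 4 formulates the test and states the main theorem. Section 5, the core of the paper, constructs polynomials with nonnegative coefficients which vanish on a given variety. Section 6 deduces the main theorem and counts the subdivision steps. Section 7 gives the lower bounds, and section 8 discusses limitations.

## 2 Literature Review

*Subdivision.* The one-circle theorem and its use in univariate root isolation are described by Krandick and Mehlhorn [13]. For systems, Mourrain and Pavone [15] improved the PP algorithm by preconditioning. The closest earlier result on subdivision is due to Mantzaflaris, Mourrain, and Tsigaridas [14, Corollary 4.3]: a *single* polynomial with no zero in the polydisc has Bernstein coefficients of one sign. This discards a box when one of the hypersurfaces avoids its polydisc. The resulting count depends on the volume of an intersection of tubes around the hypersurfaces, which is large at a tangency. Our theorem only requires the *intersection* of the hypersurfaces to avoid the polydisc. Burr, Gao, and Tsigaridas [2] show that related subdivision tests can need exponentially many boxes even in fixed dimension. The idea of strengthening a linear relaxation by multiplying its constraints is that of Sherali and Tuncbilek [21].

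*Multiples with positive coefficients.* Poincaré showed that a univariate polynomial without positive roots divides a nonzero polynomial with nonnegative coefficients. Curtiss [3] made this quantitative: degree $\mathcal O(\delta/\theta)$ suffices if the $\delta$ roots avoid the sector $|\arg z|<\theta$. See also Hong and Riggs [10]. In several variables, qualitative results are due to Handelman [8] for one polynomial and to Einsiedler and Tuncel [6] for ideals. Quantitative certificates, from Powers and Reznick [18] to Heijmans-Kuryatnikova, Vera, and Zuluaga [9], have degrees which depend on a condition number or on Łojasiewicz constants. Purbhoo [19] obtained coefficient-free bounds for a different certificate, which concerns the moduli of the zeros rather than their arguments. We have not found in the literature a version of Curtiss's bound, linear in the degree, for general varieties of positive dimension.

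*Analytic tools.* We use Hörmander's estimate [11], a truncated form of Skoda's potential [23], Ronkin functions [17], and an inequality of Wiener [20]. Combining Hörmander's estimate with a localized singular weight is a method from interpolation theory [1] [16]. Our contribution is to dominate the curvature lost by this weight with Ronkin functions of coordinate projections, and to use Wiener's inequality to pass from an $L^2$ estimate to signs of coefficients. To go from varieties to ideals we use the theorem of Ein and Lazarsfeld [5].

## 3 Notation

We use the following conventions.

1. $f_1,\dots,f_s$ are nonzero real polynomials in $x_1,\dots,x_n$ of total degree at most $d$, where $d\ge1$. Their set of common zeros in $\mathbf C^n$ is $V$.
2. $c=\min(s,n)$. We call $d^c$ the *Bézout number*.
3. $k$ is the dimension of the variety under discussion. For a system, $k=\dim V\ge n-c$; if $V$ is empty we put $k=n-c$.
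4. $K,K_1,K_2$ denote positive quantities which depend only on $n$ and $k$ and are at most $(2n)^{C(k+1)}$ for an absolute constant $C$. The value of $K$ may change from line to line.

**Definition 3.1** Let $B=\prod_j[a_j,b_j]$, with $a_j<b_j$. The *Bernstein basis of degree $D$* on $B$ consists of the polynomials
$$\prod_{j=1}^n\binom{D}{i_j}\frac{(x_j-a_j)^{i_j}(b_j-x_j)^{D-i_j}}{(b_j-a_j)^D},\qquad 0\le i_j\le D.$$

Positivity of all Bernstein coefficients is preserved by taking products and by raising $D$.

**Definition 3.2** For $0<\theta\le\pi/2$, the *lens* of angle $\theta$ on $[a,b]$ consists of $a$, $b$, and all $x\in\mathbf C$ with
$$\Big|\arg\frac{x-a}{b-x}\Big|\le\theta .$$
The *polylens* $\Lambda_\theta(B)$ is the product of the lenses on the sides of $B$. The *polydisc* of $B$ is $\Lambda_{\pi/2}(B)$, the product of the closed discs having those sides as diameters.

**Definition 3.3** The *projection degree* of an irreducible $k$-dimensional variety in $\mathbf C^n$ or $(\mathbf C^*)^n$ is the largest degree of a dominant projection onto $k$ of the coordinates. For a point it is $1$.

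The projection degree is at most the ordinary degree. It is unchanged by Möbius transformations of the individual coordinates.

## 4 Formulation

**Definition 4.1** A *certificate of degree $D$* for $B$ is a polynomial
$$g=g_1f_1+\dots+g_sf_s,$$
where the $g_i$ are real polynomials, each $g_if_i$ has degree at most $D$ in each variable, and all Bernstein coefficients of $g$ of degree $D$ on $B$ are positive.

A certificate is positive on $B$, so $B$ contains no solution. Finding one is a linear program: the unknowns are the coefficients of the $g_i$, and we require each Bernstein coefficient of $g$ to be at least $1$.

For $D\ge d$ this test is at least as strong as those of [22]. Indeed, if no certificate exists, duality gives a linear functional which takes the value $1$ at $1$, is nonnegative on the Bernstein basis, and annihilates all admissible $g_if_i$. Its values on the Bernstein bases of lower degree are convex weights satisfying the constraints of [22, Theorem 6.1]. Hence neither PP nor LP discards $B$ at once.

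Our main result is the following.

**Theorem 4.2** *Let $0<\theta\le\pi/2$, and suppose that $\Lambda_\theta(B)$ contains no point of $V$. Then $B$ has a certificate of every degree $D\ge K\Delta$, where*
$$\Delta=\frac{d^n}{\theta}\max\big\{(d\theta)^{-k},\,(d\theta)^{-(n-c)}\big\}.\tag{1}$$

For $\theta=\pi/2$ we have $\Delta\le d^c$, which gives the statement used for subdivision.

**Corollary 4.3 (One-circle theorem for systems)** *If the polydisc of $B$ contains no complex solution, then $B$ has a certificate of every degree $D\ge Kd^c$.*

A hypothesis on complex solutions is unavoidable, as the next elementary observation shows.

**Lemma 4.4** *If $\Lambda_\theta(B)$ meets $V$ and $nD\theta<\pi$, then $B$ has no certificate of degree $D$.*

**Proof:** At a point of $\Lambda_\theta(B)$, write $x_j-a_j=\lambda_ju_je^{i\varphi_j/2}$ and $b_j-x_j=\lambda_jv_je^{-i\varphi_j/2}$. Here $\lambda_j\ne0$, $|\varphi_j|\le\theta$, and $u_j,v_j\ge0$ are not both zero. For a certificate $g$, every nonzero term of the Bernstein expansion of $g(x)/\prod_j\lambda_j^D$ has positive real part, and at least one term is nonzero. Thus $g(x)\neq0$, whereas $g$ vanishes on $V$. □

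## 5 Polynomials with Nonnegative Coefficients on a Variety

### 5.1 Statement and Motivation

The substitution $z_j=(x_j-a_j)/(b_j-x_j)$ turns the Bernstein basis into monomials, up to a common factor and positive constants. It turns a polylens into a polysector. This leads to the following theorem.

**Theorem 5.1** *Let $Z\subset(\mathbf C^*)^n$ be an irreducible algebraic variety of dimension $k<n$ and projection degree $\delta$. Let $0<\theta\le\pi/2$, and suppose that no point of $Z$ has $|\arg z_j|<\theta$ for all $j$. Then there is a nonzero polynomial with nonnegative real coefficients which vanishes on $Z$ and has degree at most*
$$K\delta\,\theta^{-(k+1)}$$
*in each variable.*

The case $k=0$ is classical. Choose a coordinate $z_j$ of the point with $\theta'=|\arg z_j|\ge\theta$, and put $m=\lceil\pi/\theta'\rceil$. The numbers $1,z_j,\dots,z_j^m$ lie in no open half-plane bounded by a line through $0$. Hence $0$ is a convex combination of them.

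From now on $k\ge1$. We cannot multiply together one factor for each point of $Z$, so we argue by duality. If the theorem fails, some nonzero polynomial $F$ with nonnegative coefficients is orthogonal to the polynomials vanishing on $Z$. For a suitable inner product, Hörmander's estimate forces $|F|^2$ to be much larger near $Z$ than near the positive orthant. Wiener's inequality says that nonnegative coefficients make this impossible.

### 5.2 Analytic Preliminaries

Write $z_j=e^{\zeta_j}$ and $\zeta=t+i\varphi$. This identifies $(\mathbf C^*)^n$ with $T=\mathbf C^n/2\pi i\mathbf Z^n$, which we give its flat metric and the measure $dt\,d\varphi$. For $v\in\mathbf C^n$ put
$$\partial_v=\sum_jv_j\frac{\partial}{\partial\zeta_j},\qquad \bar\partial_v=\sum_j\bar v_j\frac{\partial}{\partial\bar\zeta_j},\qquad \mathcal Lu(v)=\partial_v\bar\partial_vu .$$
A smooth real function $u$ is plurisubharmonic when $\mathcal Lu\ge0$. For a function of $t$ alone, this means convexity.

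On a closed analytic set of pure dimension, let $\sigma$ denote the volume measure of its regular part. At a regular point, let $v^\perp$ be the component of $v$ orthogonal to the tangent space. We quote three standard results from [4, Chapters III and VIII] and [11].

**(F1)** (Lelong.) On a closed analytic set of pure dimension $k$, the measure $\sigma$ is locally finite, and Stokes' formula holds for compactly supported smooth forms. A Euclidean ball of radius $y$ centered on the set has $\sigma$-measure at least $\pi^ky^{2k}/k!$.

**(F2)** (Poincaré–Lelong.) If $P\not\equiv0$ is holomorphic, the distribution $\mathcal L(\log|P|)(v)$ is the measure $\frac\pi2|v^\perp|^2\sigma$ on $\{P=0\}$, counted with multiplicity.

**(F3)** (Hörmander.) Let $\Phi=\Phi_0+\Phi_1$ on $T$, where $\Phi_0$ is smooth and strictly plurisubharmonic and $\Phi_1\not\equiv-\infty$ is plurisubharmonic. Let $u$ be locally Lipschitz. Suppose that almost everywhere $|\bar\partial_vu|^2\le H\,\mathcal L\Phi_0(v)$ for all $v$, and that $\int He^{-\Phi}<\infty$. Then there is a holomorphic $G$ on $T$ with
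$$\int|u-G|^2e^{-\Phi}\le\int He^{-\Phi}.$$

The usual statement of (F3) applies because $(\mathbf C^*)^n$ is pseudoconvex, and $dt\,d\varphi$ is Lebesgue measure in $z$ times the exponential of a pluriharmonic function.

Let $W\subset T$ be the union of $Z$ and its complex conjugate, and put $r=\theta/(4n)$. Let $U(\zeta)$ be the ball of radius $r$ about $\zeta$. Let $S(t)$ be the slab of all $w\in T$ with $|\mathrm{Re}\,w_j-t_j|\le r$ for every $j$, so that $U(t+i\varphi)\subset S(t)$. For $E\subset T$ define the Hermitian form
$$h_E(v)=r^{-2k-2}\int_{W\cap E}|v^\perp|^2\,d\sigma .$$
Finally, fix a smooth function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

### 5.3 Three Estimates

The first lemma constructs a convex function which curves in the directions normal to $W$. Its slope will determine the degree.

**Lemma 5.2** *There is a smooth convex function $\psi(t)$ on $\mathbf R^n$ such that, for all $t$, $j$, and $v$,*
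$$0\le\frac{\partial\psi}{\partial t_j}\le K\delta\theta^{-(k+1)},\qquad \mathcal L\psi(v)\ge h_{S(t)}(v).$$

**Proof:** We treat $Z$ and add the corresponding function for its conjugate. Let $J$ be a set of $k+1$ coordinates, and let $\pi_J$ be the projection onto them.

If the closure of $\pi_J(Z)$ is a hypersurface, let $P_J$ be its irreducible polynomial equation raised to the degree of the map from $Z$ onto it. Otherwise put $P_J=1$. The degree of $P_J$ in $z_j$, if nonzero, is the degree of the projection of $Z$ onto the coordinates $J\setminus\{j\}$. It is therefore at most $\delta$.

On $\mathbf C^J/2\pi i\mathbf Z^J$ define
$$\kappa_J(x)=\prod_{j\in J}\chi\Big(\frac{|\mathrm{Re}\,x_j|}{2r}\Big),\qquad \psi_J=\kappa_J*\log|P_J| .$$
The function $\psi_J$ is smooth and depends only on $t$. By Jensen's formula, the mean of $\log|P_J|$ over the imaginary parts is nondecreasing in each $t_j$, with slope at most $\delta$. Since $\int\kappa_J\le(8\pi r)^{k+1}$, we get
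$$0\le\partial\psi_J/\partial t_j\le(8\pi r)^{k+1}\delta .\tag{2}$$

Let $\tau$ be a unit $k$-vector spanning the tangent space of $Z$ at a regular point. The real Jacobian of $\pi_J$ on that space is $|\pi_J\tau|^2$. Where it is nonzero, the component of $\pi_Jv$ normal to the image has length $|\pi_J(v\wedge\tau)|/|\pi_J\tau|$. Hence (F2) and the change of variables formula give
$$\mathcal L\psi_J(v)=\frac\pi2\int_Z\kappa_J(\pi_J(\zeta-w))\,|\pi_J(v\wedge\tau)|^2\,d\sigma(w).\tag{3}$$
When $P_J=1$, both sides vanish.

Now $\sum_J|\pi_J(v\wedge\tau)|^2=|v\wedge\tau|^2=|v^\perp|^2$, and each kernel in (3) equals $1$ for $w\in S(t)$. Thus $\psi=\frac2\pi r^{-2k-2}\sum_J\psi_J$ has the required curvature. Each index lies in at most $n^k$ of the sets $J$, so (2) gives the required slope. □

The second lemma constructs a weight which is singular on $W$ and vanishes away from it. It is essential that only $v^\perp$ enters the estimates, since Lemma 5.2 supplies no curvature along $W$.

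**Lemma 5.3** *Write $q(\zeta)=\mathrm{dist}(\zeta,W)$. There is a function $\rho:T\to[-\infty,0]$, smooth outside $W$, such that:*

1. *$\rho=0$ where $q\ge r$, and $e^{\rho}\le(4q/r)^{4n}$ everywhere;*
2. *$\rho+K_1\psi$ is plurisubharmonic;*
3. *$e^\rho|\partial_v\rho|^2\le K_2\,h_{U(\zeta)}(v)$ for all $\zeta\notin W$ and all $v$.*

**Proof:** Put $A=4n(k-1)!\,(4/\pi)^k$. For $\eta\ge0$ define
$$\gamma_\eta(x)=-\frac{\chi(|x|/r)^2}{(|x|^2+\eta^2)^k},\qquad \rho_\eta(\zeta)=A\int_W\gamma_\eta(\zeta-w)\,d\sigma(w).$$
Let $\rho=\rho_0$. It is nonpositive, smooth outside $W$, and zero where $q\ge r$.

*Step 1.* Suppose $q\le r/4$, and let $w_0\in W$ be nearest to $\zeta$. If $|w-w_0|\le r/4$, then $|\zeta-w|\le q+|w-w_0|\le r/2$. Integrating over level sets and using (F1), we obtain
$$-\frac{\rho(\zeta)}A\ge\int_q^{r/4}\frac{2k}{(q+y)^{2k+1}}\cdot\frac{\pi^ky^{2k}}{k!}\,dy\ge\frac{(\pi/4)^k}{(k-1)!}\log\frac r{4q}.$$
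This proves part 1, which is trivial for $q>r/4$.

*Step 2.* For $\eta>0$ we claim that
$$\mathcal L\rho_\eta(v)=A\int_W|v^\perp|^2\;\mathrm{tr}_{E(w)}\mathcal L\gamma_\eta(\zeta-w)\,d\sigma(w).\tag{4}$$
Here $E(w)$ is the complex span of $v$ and the tangent space at $w$.

Let $\beta=\frac i2\sum dx_j\wedge d\bar x_j$. Let $\omega$ be the pullback of $\gamma_\eta\beta^k/k!$ to $\mathbf C\times W$ under $(\lambda,w)\mapsto\zeta+\lambda v-w$. For a test function $b(\lambda)$, Stokes' formula gives
$$\int\tfrac i2\partial\bar\partial b\wedge\omega=\int b\;\tfrac i2\partial\bar\partial\omega .$$
The left side is the integral over $\mathbf C$ of $A^{-1}b_{\lambda\bar\lambda}\,\rho_\eta(\zeta+\lambda v)$. On the right, the map has real Jacobian $|v^\perp|^2$. Also, the restriction of $\frac i2\partial\bar\partial\gamma_\eta\wedge\beta^k/k!$ to a complex $(k+1)$-plane $E$ is $\mathrm{tr}_E\mathcal L\gamma_\eta$ times its volume form. Since $b$ is arbitrary, (4) follows.

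Let $x_E$ be the orthogonal projection of $x$ onto $E$. For $|x|<r/2$, direct differentiation gives
$$\mathrm{tr}_E\mathcal L\gamma_\eta(x)=k(k+1)\frac{|x|^2+\eta^2-|x_E|^2}{(|x|^2+\eta^2)^{k+2}}\ge0 .$$
For $r/2\le|x|\le r$, this trace is at least $-Kr^{-2k-2}$, uniformly in $\eta$. Therefore
$$\mathcal L\rho_\eta(v)\ge-K_1h_{U(\zeta)}(v)\ge-K_1\mathcal L\psi(v).$$
The plurisubharmonic functions $\rho_\eta+K_1\psi$ decrease to $\rho+K_1\psi$ as $\eta\downarrow0$. This proves part 2.

*Step 3.* Let $\zeta\notin W$, and let $\iota_v$ denote contraction with $\partial_v$. The form $\gamma_0(\zeta-w)\,\iota_v\beta^k$ is smooth near $W$ and has compact support. Its exterior derivative restricts to $W$ as a nonzero constant times $(\partial_{v-v^\perp}\gamma_0)(\zeta-w)\,d\sigma$. By Stokes' formula, the tangential part of the derivative thus integrates to zero, and
$$\partial_v\rho(\zeta)=A\int_W(\partial_{v^\perp}\gamma_0)(\zeta-w)\,d\sigma(w).$$

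We have $|\nabla\gamma_0(x)|\le K\chi(|x|/r)|x|^{-2k-1}$, and $|\zeta-w|\ge q$ on $W$. The Cauchy–Schwarz inequality gives
$$|\partial_v\rho|^2\le K\int_{W\cap U(\zeta)}|v^\perp|^2d\sigma\int_W\frac{\chi(|\zeta-w|/r)^2}{|\zeta-w|^{4k+2}}d\sigma\le K\,h_{U(\zeta)}(v)\Big(\frac rq\Big)^{2k+2}|\rho| .$$
By part 1 and $k<n$,
$$e^{\rho/2}\le\min\{1,(4q/r)^{2n}\}\le(4q/r)^{2k+2}.$$
Together with $|\rho|e^{\rho/2}\le1$, this proves part 3. □

The third lemma is a form of Wiener's inequality.

**Lemma 5.4** *Let $F$ be a polynomial with nonnegative coefficients. For all $t,a\in\mathbf R^n$,*
$$\int_{|\varphi-a|_\infty\le r}|F(e^{t+i\varphi})|^2d\varphi\le2\int_{|\varphi|_\infty\le\theta/2}|F(e^{t+i\varphi})|^2d\varphi .$$

**Proof:** Extend $b(\varphi)=\prod_j\max(0,1-2|\varphi_j|/\theta)$ periodically. Both $b$ and $|F|^2$ have nonnegative Fourier coefficients in $\varphi$. Parseval's formula therefore gives
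$$\int b(\varphi-a)|F|^2d\varphi\le\int b(\varphi)|F|^2d\varphi .$$
Finally, $b\le1$ everywhere, and $b\ge(1-\frac1{2n})^n\ge\frac12$ when $|\varphi|_\infty\le r$. □

### 5.4 Proof of Theorem 5.1

*Step 1: the space of polynomials.* Put
$$N=\max(2K_1,8nK_2),\qquad \Psi(t)=N\psi(t)+2\sum_j\log\cosh t_j .$$
Let $\mathcal H$ be the Hilbert space of holomorphic functions $F$ on $T$ with $\int|F|^2e^{-\Psi}<\infty$. The weight depends only on $t$. By Laurent expansion and Parseval's formula, the monomials $z^\alpha$ of finite norm form an orthogonal basis of $\mathcal H$.

We have $-2<\partial\Psi/\partial t_j<2+NK\delta\theta^{-(k+1)}$. Integrability of $e^{2\alpha\cdot t-\Psi}$ forces $2\alpha_j$ to lie strictly between the same bounds. Hence $\mathcal H$ consists of polynomials of degree at most $K\delta\theta^{-(k+1)}$ in each variable.

The space is not zero. Choose an integer vector $\alpha$ with $|2\alpha-N\nabla\psi(0)|_\infty\le1$. Convexity gives $2\alpha\cdot t-\Psi(t)\le\text{const}-\sum_j|t_j|$, so $z^\alpha\in\mathcal H$.

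*Step 2: duality.* Let $\mathcal I\subset\mathcal H$ consist of the polynomials vanishing on $W$. Since $W$ is invariant under conjugation, $\mathcal I$ is spanned by its real elements. If one of these has all its coordinates in the monomial basis positive, the theorem is proved.

Otherwise we can separate the real part of $\mathcal I$ from the open positive orthant by a hyperplane. Since the basis is orthogonal, this gives a nonzero $F\in\mathcal H$ which has nonnegative coefficients and is orthogonal to $\mathcal I$. Put
$$M=\int_{|\varphi|_\infty\le\theta/2}|F|^2e^{-\Psi}\,dt\,d\varphi ,\qquad 0<M<\infty .$$
The region of integration has distance at least $\theta/2\ge r$ from $W$, so $\rho=0$ there. Thus
$$M\le\int_T|F|^2e^{\rho-\Psi}.\tag{5}$$

*Step 3: the gradient term.* For each $t$, choose a basis $v_1,\dots,v_n$ of $\mathbf C^n$ which is orthonormal for the form $\mathcal L\Psi$ at $t$. Put $\Gamma=\sum_j|\partial_{v_j}\rho|^2$. This does not depend on the choice of basis, and $|\partial_v\rho|^2\le\Gamma\,\mathcal L\Psi(v)$ for all $v$.

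Fix $t$, and consider the measure $d\nu=r^{-2k-2}\sum_j|v_j^\perp|^2d\sigma$ on $W\cap S(t)$. By Lemma 5.2, its total mass is at most $\sum_j\mathcal L\psi(v_j)\le n/N$. By Lemma 5.3,
$$(e^\rho\Gamma)(t+i\varphi)\le K_2\,\nu\{w:|\mathrm{Im}\,w-\varphi|_\infty\le r\}$$
outside $W$, with angles taken modulo $2\pi$. Multiply by $|F|^2$, integrate in $\varphi$, and interchange the integrations. Lemma 5.4 gives
$$\int|F|^2e^\rho\Gamma\,d\varphi\le\frac{2nK_2}{N}\int_{|\varphi|_\infty\le\theta/2}|F|^2d\varphi .$$
Integrating against $e^{-\Psi}dt$, we obtain
$$\int_T|F|^2\,\Gamma\,e^{\rho-\Psi}\le M/4 .\tag{6}$$

*Step 4: the contradiction.* Apply (F3) with
$$\Phi_0=\Psi/2,\qquad \Phi_1=\Psi/2+\rho,\qquad u=Fe^\rho,\qquad H=2|F|^2e^{2\rho}\Gamma .$$
The function $\Phi_1$ is plurisubharmonic because $N\ge2K_1$. The function $e^\rho$ is locally Lipschitz: by Lemma 5.3 it is continuous, vanishes on $W$, and has locally bounded gradient elsewhere. By (6), we obtain a holomorphic $G$ with
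$$\int|u-G|^2e^{-\Psi-\rho}\le M/2 .$$

Since $\rho\le0$, the function $u$ is square integrable for the weight $e^{-\Psi-\rho}$, and hence so is $G$. In particular $G\in\mathcal H$. By part 1 of Lemma 5.3, $e^{-\rho}$ is not integrable near any point of $W$. Therefore $G$ vanishes on $W$, that is, $G\in\mathcal I$. It follows that
$$\int u\,\bar G\,e^{-\Psi-\rho}=\int F\,\bar G\,e^{-\Psi}=0 .$$
By (5) and Pythagoras' theorem,
$$M\le\int|u|^2e^{-\Psi-\rho}\le\int|u-G|^2e^{-\Psi-\rho}\le M/2 .$$
This contradiction proves the theorem. □

## 6 The Subdivision Algorithm

### 6.1 Generating the Certificate

We need a combination of the given equations, which is more than a polynomial vanishing on $V$. We use the following result of Ein and Lazarsfeld [5, main theorem and Example 1].

**(F4)** Given $s$ forms of degree $d$ on $\mathbf P^n$, there are irreducible varieties $Z_i$, whose union is their common zero set, and positive integers $m_i$ such that
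$$\sum_im_i\,d^{\dim Z_i}\deg Z_i\le d^n .\tag{7}$$
Every form of degree at least $(n+1)d$ which vanishes to order at least $(n+1)m_i$ along each $Z_i$ belongs to the ideal of the given forms.

If there are no common zeros, this is Macaulay's theorem. In general the $Z_i$ are the images of the components of the exceptional divisor in the blow-up of the ideal. That blow-up lies in $\mathbf P^n\times\mathbf P^{s-1}$, and the components have dimension $n-1$. Hence $\dim Z_i\ge n-c$.

**Proof of Theorem 4.2:** Homogenize the equations to degree $d$ and apply (F4). Put $k_i=\dim Z_i$, and call $Z_i$ *affine* if it meets $\mathbf C^n$. For such varieties $k_i\le k$.

Since $\Lambda_\theta(B)$ is compact, there is a box $B'=\prod[a_j',b_j']$, containing $B$ in its interior, whose polylens still avoids $V$. We choose it so that no affine $Z_i$ lies in a hyperplane $x_j=a_j'$ or $x_j=b_j'$.

Apply the substitution $z_j=(x_j-a_j')/(b_j'-x_j)$ to the part of $Z_i\cap\mathbf C^n$ outside these hyperplanes, and take the closure in $(\mathbf C^*)^n$. The closure adds only points with some $z_j=-1$. The resulting variety therefore satisfies the hypothesis of Theorem 5.1, with projection degree at most $\deg Z_i$. Let $G_i$ be the polynomial supplied by that theorem, and let $D_i$ be its largest degree in one variable. Then
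$$D_i\le K\deg Z_i\;\theta^{-(k_i+1)}.$$

Define
$$p_i(x)=G_i(z(x))\prod_j(b_j'-x_j)^{D_i}.$$
This polynomial vanishes on $Z_i\cap\mathbf C^n$ and has total degree at most $nD_i$. It is a nonzero nonnegative combination of products of the factors $x_j-a_j'$ and $b_j'-x_j$. Each factor has positive Bernstein coefficients on $B$. Hence so do $p_i$ and
$$g=\prod_{Z_i\text{ affine}}p_i^{(n+1)m_i}.$$

Suppose that
$$D\ge(n+1)\Big(d+\sum_{Z_i\text{ affine}}nm_iD_i+\sum_{Z_i\text{ not affine}}m_i\Big).\tag{8}$$
Homogenize $g$ to degree $D$. The resulting form vanishes to order at least $(n+1)m_i$ along every $Z_i$. For those at infinity, the surplus power of the homogenizing variable supplies this order. By (F4), $g=\sum g_lf_l$ with each term of total degree at most $D$. Taking real parts of the $g_l$ gives a certificate.

It remains to bound the right side of (8). By (7) and $n-c\le k_i\le k$,
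$$\sum_{Z_i\text{ affine}}m_iD_i\le\frac K\theta\sum_{Z_i\text{ affine}}m_i\,d^{k_i}\deg Z_i\;(d\theta)^{-k_i}\le K\Delta .$$
The other two terms in the parentheses are each at most $d^c$. Since $\theta<2$, we have $d^c\le2^{k+1}\Delta$. □

When $V$ is finite, this proof uses only the elementary case $k=0$ of Theorem 5.1. The analytic argument is needed for curves and surfaces of complex solutions. These can occur even when the real solutions are isolated, as for two surfaces which touch at a point.

### 6.2 The Algorithm

Fix a degree $D$ and a tolerance $0<\varepsilon<1$. The following routine is first called with $B=[0,1]^n$. A *step* is one call, and hence one linear program.

```
Certified-Subdivide (B)
  if B has a certificate of degree D
      return the empty list
  if the side of B is at most ε
      return the list (B)
  split B into 2^n equal cubes
  return the concatenation of Certified-Subdivide on these cubes
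```

No real solution is lost, whatever the value of $D$.

### 6.3 Analysis

By Corollary 4.3, it is enough to count the cubes whose polydiscs meet $V$.

**Lemma 6.1** *Let $Y\subset\mathbf C^n$ be an irreducible variety of dimension $l$. Divide $[0,1]^n$ into equal cubes of side $w$. The polydiscs of at most $\mathcal O_n(\deg Y\cdot w^{-l})$ cubes meet $Y$. If $Y$ is a point, the number is at most $2^n$.*

**Proof:** A complex number lies in at most two of the discs on one axis, which settles the case of a point.

In general, choose a point of $Y$ in each polydisc that meets it, and take the ball of radius $w$ about that point. By (F1), each ball contains volume at least $\pi^lw^{2l}/l!$ of $Y$. No point lies in more than $4^n$ of the balls. All the balls lie in $R^n$, where $R\subset\mathbf C$ is the rectangle $-1\le\mathrm{Re}\,x\le2$, $|\mathrm{Im}\,x|\le3w/2$, of area $9w$.

The Jacobians of the projections of $Y$ onto the sets of $l$ coordinates sum to $1$. Each projection has degree at most $\deg Y$. Hence $Y\cap R^n$ has volume at most $\binom nl\deg Y\,(9w)^l$. Comparing the two volume estimates proves the lemma. □

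**Theorem 6.2** *Let $D\ge Kd^c$ be as in Corollary 4.3, and put $\ell=\lceil\log_2(1/\varepsilon)\rceil$.*

1. *The output boxes cover the real solutions in $[0,1]^n$, and the polydisc of each output box contains a complex solution.*
2. *The number of steps is $\mathcal O_n(d^n\ell+d^{n-k}\varepsilon^{-k})$.*
3. *If $V$ is finite, the number of steps is at most $1+4^nd^n\ell$. If, in addition, distinct points of $V$ are more than $\varepsilon$ apart in the maximum norm, then each output box contains exactly one real solution, whatever its multiplicity.*

**Proof:** Part 1 follows from Corollary 4.3.

The closure of every irreducible component of $V$ occurs among the $Z_i$ in (7). By Lemma 6.1, at most $\mathcal O_n(d^n\max\{1,(dw)^{-k}\})$ cubes of side $w$ survive the test. Each has $2^n$ children. Summing over $w=1,\frac12,\dots,2^{1-\ell}$ gives part 2.

If $V$ is finite, it has at most $d^n$ points. At most $2^nd^n$ cubes then survive at each level, which gives the count in part 3. Under the separation hypothesis, the polydisc of an output box contains exactly one point of $V$. The polydisc and $V$ are invariant under conjugation, so this point is real and lies in the box. □

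A solution on a common face may be reported in up to $2^n$ boxes.

For fixed $n$ and $D=\lceil Kd^c\rceil$, each linear program has $\mathcal O(D^n)$ constraints and $\mathcal O(sD^n)$ unknowns. For rational input with $V$ finite, the whole algorithm therefore runs in exact arithmetic in time polynomial in $s$, $d$, $\ell$, and the bit size of the coefficients.

## 7 Examples and Lower Bounds

We use Obrechkoff's inequality; see [7].

**(F5)** For $0<\alpha\le\pi/2$, a nonzero univariate polynomial of degree $m$ with nonnegative coefficients has at most $2\alpha m/\pi$ nonzero roots with $|\arg z|\le\alpha$, counted with multiplicity.

### 7.1 The Bézout Number Is the Threshold

**Theorem 7.1** *Fix $n$, $s$, and $d$.*

1. *Let $D<d^c$. For every $0<\varepsilon<1$ there is a system, all of whose complex solutions have $x_1=2$, on which Certified-Subdivide returns at least $1/\varepsilon$ boxes.*
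2. *Let $d$ be even and $\theta<\pi/2$. If the unit cube has a certificate of degree $D$ for every system with no solution in its polylens of angle $\theta$, then $D\ge\pi d^c/(2\theta)$.*

**Proof:** We rescale the chain of equations commonly used for lower bounds in the Nullstellensatz [12]. Let $p(x_1)$ be a real polynomial of degree $d$. If $c=1$, take the equation $p=0$. Otherwise let $\eta>0$, put $y_j=(x_j-\frac13)/\eta$, and take
$$y_2-p(x_1)=0,\qquad y_{j+1}-y_j^d=0\quad(2\le j<c),\qquad y_c^d=0 .$$
Repeat an equation if $s>c$. Every solution satisfies $p(x_1)=0$.

Consider the curve, parametrized by $x_1$, on which $x_j=\frac13+\eta\,p(x_1)^{d^{j-2}}$ for $2\le j\le c$ and $x_j=\frac13$ for $j>c$. On this curve, every combination of the equations becomes a multiple of $p^{d^{c-1}}$.

Let $B$ be a box whose last $n-1$ sides contain $\frac13$ in their interiors. Suppose that $B$ has certificates of degree $D$ along a sequence $\eta\to0$. Normalize their Bernstein coefficients to have sum $1$, and pass to a limit $g$. The restrictions to the curves have bounded degree and converge to $g(x_1,\frac13,\dots,\frac13)$. This polynomial is therefore divisible by $p^{d^{c-1}}$. Its Bernstein coefficients of degree $D$ are nonnegative and not all zero, because the Bernstein basis functions on the other sides are positive at $\frac13$. In particular, $D\ge d^c$.

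For part 1, take $p=(x_1-2)^d$. For small $\eta$, none of the finitely many dyadic cubes of depth at most $\ell$ which meet the line $x_2=\dots=x_n=\frac13$ has a certificate. The $2^\ell$ deepest ones are returned.

For part 2, take $p=((x_1-\xi)(x_1-\bar\xi))^{d/2}$, where $\arg\frac{\xi}{1-\xi}=\theta'\in(\theta,\pi/2)$. In the variable $x_1/(1-x_1)$, the limit gives a nonzero polynomial with nonnegative coefficients, of degree at most $D$, with $d^c$ roots of argument $\pm\theta'$. Apply (F5) and let $\theta'\downarrow\theta$. □

Thus, for fixed $n$ and $s\ge n$, the order $d^n/\theta$ given by (1) is optimal for even $d$ whenever $k=0$ or $\theta\ge1/d$.

### 7.2 The Exponent in Theorem 5.1 Is Optimal

One might expect Curtiss's bound $\mathcal O(\delta/\theta)$ to hold in every dimension. It does not.

**Theorem 7.2** *Fix $1\le k<n$. If the conclusion of Theorem 5.1 holds with the bound $C\delta\theta^{-\mu}$, where $C$ is independent of $Z$ and $\theta$, then $\mu\ge k+1$.*

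**Proof:** By fixing additional coordinates at $1$, we may assume $n=k+1$. Fix an integer $p\ge2$, let $Q$ be a large integer, and put $\eta=Q^{-1-n/p}$. Constants in this proof may depend on $n$ and $p$, but not on $Q$.

*Step 1: one building block.* Put $u_j=z_jz_{j+1}^{-Q}-1$ for $j<n$, and $u_n=z_n-1$. Let $\lambda(u)=\sum_{l=1}^p(-1)^{l-1}u^l/l$, so that $(1+u)\lambda'(u)=1-(-u)^p$. Define the Laurent polynomials
$$A=\eta^{-1}\sum_jQ^{j-1}\lambda(u_j),\qquad U_j=Q^{n/p}u_j,\qquad P_0=1+A^2+\sum_jU_j^{2p}.$$

Differentiate with respect to the real parameter $y$ along $z=e^{t+iy\varphi}$, where $|\varphi|_\infty\le1$. We get $u_j'=\omega_j(1+u_j)$, with $|\omega_j|\le2Q$ and $\sum_jQ^{j-1}\omega_j=i\varphi_1$. Hence
$$\eta|A'|\le1+2\sum_j|U_j|^p,\qquad \eta|U_j'|\le2(1+|U_j|).$$
With $X=1+|A|^2+\sum_j|U_j|^{2p}$, it follows that $|X'|$ and $|P_0'|$ are $\mathcal O(X/\eta)$. At $y=0$ we have $P_0=X$.

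By Gronwall's inequality, there is a constant $c_0>0$ such that $P_0$ changes by at most half its initial value for $|y|\le\theta:=c_0\eta$. Thus $P_0\ne0$ and $|\arg P_0|\le\pi/6$ on the polysector of angle $\theta$.

*Step 2: a root on a monomial curve.* Let $\gamma(x)=(x^{Q^{n-1}},\dots,x^Q,x)$ and $q=P_0\circ\gamma$. On this curve $u_j=0$ for $j<n$, so $q$ is a polynomial of degree at most $2p$. As $Q\to\infty$,
$$q(1+\eta Q^{1-n}y)\to1+y^2$$
locally uniformly in $y\in\mathbf C$. For large $Q$, the polynomial $q$ therefore has a root $x_0\ne0$ with $|\arg x_0|<2\eta Q^{1-n}$.

*Step 3: many roots.* We join copies of $P_0$ at widely separated scales, in the manner of Viro's patchworking. Put $b=2p+1$ and $L=\lfloor Q^n/b\rfloor$. For $0\le l<L$, the base $Q$ digits of $bl$ give a monomial $z^{\alpha_l}$, with exponents less than $Q$, such that $\gamma(x)^{\alpha_l}=x^{bl}$. For large $R>1$, put
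$$P(z)=\sum_{l=0}^{L-1}R^{-e_l}\,z^{\alpha_l}\,P_0\big(z/\gamma(R^l)\big),\qquad e_l=\tfrac12\big(bl(l-1)+l\big),$$
where division is coordinatewise.

For large $Q$ we have $nQ\theta\le\pi/6$. Every summand then has positive real part on the polysector, so $P$ has no zero there. All exponents of $P$ are $\mathcal O(Q)$.

At $z=\gamma(R^jx)$, with $0\le j<L$, the $l$th summand has order at most $R^{E_l}$ as $R\to\infty$, where
$$E_l=-e_l+blj+2p\max(j-l,0).$$
We have $E_{l+1}-E_l\ge\frac12$ for $l<j$, and $E_{l+1}-E_l\le-\frac12$ for $l\ge j$. Hence $R^{-E_j}P(\gamma(R^jx))$ converges locally uniformly to $x^{bj}q(x)$. By Hurwitz's theorem, for large $R$ the polynomial $P\circ\gamma$ has at least $L$ distinct nonzero roots with $|\arg x|<2\eta Q^{1-n}$.

*Step 4: the degree.* Apply the assumed bound to each irreducible component of $\{P=0\}$, and multiply the results. The projection degrees sum to $\mathcal O(Q)$. We obtain a nonzero polynomial $G$ with nonnegative coefficients, vanishing on $\{P=0\}$, of degree at most $D=\mathcal O(Q\eta^{-\mu})$ in each variable.

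The polynomial $G\circ\gamma$ is nonzero, has nonnegative coefficients, and has degree at most $nDQ^{n-1}$. By (F5), $L\le4n\eta D/\pi$. Therefore $Q^{n-1}=\mathcal O(\eta^{1-\mu})$, which forces
$$n-1\le(\mu-1)(1+n/p).$$
Letting $p\to\infty$ gives $\mu\ge n=k+1$. □

## 8 Concluding Remarks

Theorems 6.2 and 7.1 locate a threshold for subdivision with linear programming certificates. Consider square systems with finitely many complex solutions. Below degree $d^n$, the worst case needs at least $1/\varepsilon$ steps, even with no solution near the domain. From degree $(2n)^{\mathcal O(1)}d^n$ on, every such system needs only $\mathcal O_n(d^n\log(2/\varepsilon))$ steps.

These are worst-case statements. The linear programs are large, we have not optimized the absolute constant in $K$, and we do not claim that the algorithm is faster than elimination. Since a certificate of any degree is valid, an implementation could run the inexpensive tests of [22] first and raise the degree only on boxes which continue to survive.

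Our bounds leave two matters undetermined. One is the best dependence of $K$ on $n$ and $k$. The other is the best joint dependence on $d$ and $\theta$ when $k\ge1$ and $\theta$ is much smaller than $1/d$. Theorem 7.2 restricts only bounds which are linear in the degree of the variety.
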